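\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\var}[1]{\mathrm{var}(#1)}
\newcommand{\fltg}[1]{\mathring{#1}}

\begin{document}

\title{Short proofs for oid-equivalence and logical entailment of
single-function object-creating conjunctive queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A single-function object-creating conjunctive query, or sifo CQ, is a
conjunctive query without constants whose head contains one Skolem term.
Bonifati, Nutt, Torlone and Van den Bussche characterized when two such
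queries agree on all finite databases up to the names of the created objects
(oid-equivalence), and when one logically entails the other as a schema
mapping.

We give short, self-contained proofs of both theorems in full. The original
proof of the first passes through four normal-form lemmas and Cohen's theorem
on queries with multiplicities. We replace these by one application of
inclusion--exclusion to a query body in which the creation variables have been
doubled. No polynomials, interpolation or growth estimates are needed. For the
second theorem we keep the original test database and shorten its analysis by
a graph separation argument. This also shows that one homomorphism suffices to
certify entailment, where the original test used two.
\end{abstract}

\section{Introduction}

A conjunctive query (CQ) can only return values that are present in the
database. In data exchange and integration one often needs new values as well,
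to identify objects that the source does not name. Such object identifiers, or
oids, can be produced by a Skolem term in the head of the query. For example,
$$
\mathit{Team}(e,f(d,s)) \gets \mathit{Dept}(e,d),\mathit{Site}(e,s)
$$
creates a team for every department $d$ and site $s$ that share an employee,
and lists the members of that team. A query of this kind, with exactly one
occurrence of a function symbol, is called a sifo CQ.

There are two natural ways to compare sifo CQs. As queries, they are
\emph{oid-equivalent} if their results always agree up to a renaming of oids.
This notion goes back to Abiteboul and Kanellakis \cite{ak} and to Hull and
Yoshikawa \cite{hy}. Replacing $f(d,s)$ by $g(s,d)$ above gives an
oid-equivalent query, and replacing it by $g(d)$ does not. Alternatively, a
sifo CQ can be read as a schema mapping, with the function existentially
quantified \cite{sotgd}, and one can ask for \emph{logical entailment}. Under
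this reading the version with $g(d)$ entails the version with $f(d,s)$.

Bonifati, Nutt, Torlone and Van den Bussche \cite{bntv} proved two main
theorems, one for each notion, which place both problems in NP\@. For
oid-equivalence, they first show in four lemmas that the two heads may be
assumed to have the same arguments. Two of these lemmas need their own
counterexample constructions. They then translate the problem to queries with
multiplicities and apply a theorem of Cohen \cite{cohen}. That theorem is in
turn proved by expressing multiplicities as multivariate polynomials and
locating a particular monomial; see \cite{cohen26} for a recent account. For
entailment, they give a criterion consisting of a homomorphism and a join
dependency. The dependency is verified by constructing a second homomorphism
into an auxiliary query.

In this paper we prove both theorems from the definitions. The setting is that
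of \cite{bntv}: queries have no constants or comparisons, and databases are
finite and unconstrained. Our contributions are the following.
\begin{enumerate}
\item
We show by one counting argument that two sifo CQs are oid-equivalent exactly
when there are homomorphisms in both directions that preserve the tuple of
distinguished variables and map the creation variables onto the creation
variables (Theorem~\ref{thmcover}). The argument needs no preparation of the
heads. The normal form and the oid-equivalence theorem of \cite{bntv} follow
in a few lines each (Corollary~\ref{cornormal} and Theorem~\ref{thmoid}).
\item
We prove the entailment theorem of \cite{bntv} together with a further
equivalent condition, in which the join dependency is replaced by separation
in a graph (Theorem~\ref{thmentail}). Passing through this condition removes
the auxiliary query and the second homomorphism.
\end{enumerate}

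Section~\ref{secprelim} fixes notation. Section~\ref{secoid} treats
oid-equivalence and Section~\ref{seclog} treats entailment.
Section~\ref{secdiscuss} compares the proofs with earlier ones, including the
related argument of Chen and Mengel \cite{chenmengel}, and identifies the
ideas that we borrow.

\section{Preliminaries} \label{secprelim}

\subsection{Databases and conjunctive queries}

Fix a database schema and an infinite set of constants. An \emph{instance} is
a finite set of facts $R(\bar c)$, where $\bar c$ is a tuple of constants. A
\emph{body} is a finite set $B$ of atoms $R(\bar u)$, where $\bar u$ is a
tuple of variables. We write $\var B$ for its set of variables. When we build
an instance out of a body, we treat the variables as constants.

A \emph{matching} $\alpha : B \to I$ is a map from $\var B$ to constants with
$\alpha(B) \subseteq I$. A \emph{homomorphism} $h : B \to B'$ is a map from
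$\var B$ to $\var{B'}$ with $h(B) \subseteq B'$. Composition is written by
juxtaposition, so that a matching $\beta : B' \to I$ yields the matching
$\beta h : B \to I$.

A CQ has the form $H \gets B$, where $H$ is an atom over $\var B$ whose
predicate is outside the schema. Its result on $I$ is
$\{\alpha(H) \mid \alpha : B \to I\}$. Two CQs are \emph{equivalent} if they
have the same result on every instance.

\subsection{Sifo CQs and their groups}

Throughout the paper we consider two \emph{sifo CQs} with the same head
predicate:
\begin{align*}
Q  &= T(\bar x,f(\bar z)) \gets B, \\
Q' &= T(\bar x',f'(\bar z')) \gets B'.
\end{align*}
Here $f$ is a function symbol, and $\bar x$ and $\bar z$ are tuples over
$\var B$. They may be empty, overlap, or contain repetitions. The set $X$ of
variables in $\bar x$ is the set of \emph{distinguished variables}, and the
set $Z$ of variables in $\bar z$ is the set of \emph{creation variables}. The
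same conventions, with primes, apply to $Q'$. The result of $Q$ on $I$ is
$$
Q(I) = \{\,T(\alpha(\bar x),f(\alpha(\bar z))) \mid \alpha : B \to I\,\}.
$$
The terms $f(\alpha(\bar z))$ are the \emph{oids} of $Q(I)$. They are formal
expressions, so two of them are equal only if their arguments are.

\begin{definition}
The \emph{group} of an oid $o$ of $Q(I)$ is the nonempty set
$\{\bar c \mid T(\bar c,o) \in Q(I)\}$.
\end{definition}

In the example from the Introduction, the group of a team is its set of
members. Different oids may have the same group.

\section{Characterization of oid-equivalence} \label{secoid}

\subsection{Oid-equivalence and covers}

The queries $Q$ and $Q'$ are \emph{oid-equivalent} if for every instance $I$
there is a bijection between the oids of $Q(I)$ and those of $Q'(I)$ that,
with constants left fixed, turns one result into the other. Equivalently, the
bijection must send every oid to an oid with the same group.

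\begin{definition}
A \emph{cover} from $Q$ to $Q'$ is a homomorphism $h : B \to B'$ such that
$h(\bar x)=\bar x'$ and $h(Z) \supseteq Z'$.
\end{definition}

If there are covers in both directions, then $|Z| \geq |Z'| \geq |Z|$. In that
case each cover restricts to a bijection between $Z$ and $Z'$.

\begin{proposition} \label{propsuff}
If there are covers from $Q$ to $Q'$ and from $Q'$ to $Q$, then $Q$ and $Q'$
are oid-equivalent.
\end{proposition}
\begin{proof}
Let $h$ be a cover from $Q$ to $Q'$. For every matching $\beta : B' \to I$,
send the oid $f'(\beta(\bar z'))$ to $f(\beta h(\bar z))$. Since $h(Z)=Z'$,
two matchings agree on $Z'$ exactly when their compositions with $h$ agree on
$Z$. So this map is well defined and injective. Since
$\beta(\bar x')=\beta h(\bar x)$, it embeds $Q'(I)$ in $Q(I)$. By symmetry
$|Q(I)| \leq |Q'(I)|$, so the embedding is onto.
\end{proof}

\subsection{The counting argument}

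For the converse we give every creation variable of $Q'$ a twin. Deleting
twins destroys just the oids that mention them, because in any other role a
twin can be replaced by its original. Counting oids before and after deletion
therefore reveals whether some oid mentions all the twins.

\begin{proposition} \label{propnec}
If $Q$ and $Q'$ are oid-equivalent, then there is a cover from $Q$ to $Q'$.
\end{proposition}
\begin{proof}
Let $W=\{z^* \mid z \in Z'\}$ be a set of new elements, the twins. Let $p$
send each $z^*$ to $z$ and fix $\var{B'}$. For $A \subseteq W$, put
\begin{align*}
I_A &= \{\,R(\bar d) \mid \text{$\bar d$ is a tuple over
        $\var{B'} \cup (W-A)$ and } R(p(\bar d)) \in B'\,\}, \\
O_A &= \{\,f(\alpha(\bar z)) \mid \alpha : B \to I_A \text{ and }
        p\alpha(\bar x)=\bar x'\,\}.
\end{align*}
Thus $O_A$ consists of the oids of $Q(I_A)$ whose group contains a tuple
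$\bar c$ with $p(\bar c)=\bar x'$. Let $O'_A$ consist of the oids of $Q'(I_A)$
with the same property. Oid-equivalence gives $|O_A|=|O'_A|$.

We claim that
$$
O_A = \{\,o \in O_\emptyset \mid \text{no argument of $o$ lies in $A$}\,\}.
$$
The inclusion from left to right is clear. Conversely, let
$\alpha : B \to I_\emptyset$ witness $o \in O_\emptyset$, and suppose that
$\alpha(\bar z)$ avoids $A$. Replace each value $z^* \in A$ of $\alpha$ by
$z$. This changes neither $p\alpha$ nor $\alpha(\bar z)$, so it gives a
matching in $I_A$ that witnesses $o \in O_A$. The claim holds for $O'_A$ by
the same argument.

By inclusion--exclusion, the number of oids in $O_\emptyset$ that have
\emph{every} twin among their arguments is
\begin{equation} \label{eqsum}
\sum_{A \subseteq W} (-1)^{|A|}\,|O_A|,
\end{equation}
and so it equals the corresponding number for $O'_\emptyset$. The latter is
positive: use the matching of $B'$ that sends each $z \in Z'$ to $z^*$ and
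fixes the other variables. Hence some $\alpha : B \to I_\emptyset$ satisfies
$p\alpha(\bar x)=\bar x'$ and $\alpha(Z) \supseteq W$. Then $p\alpha$ is a
cover.
\end{proof}

\begin{example} \label{excount}
Consider the following variant of \cite[Example~4.7]{bntv}:
$$
Q = T(x,f(y)) \gets R(x,y), \qquad Q' = T(x,f'(x,y)) \gets R(x,y).
$$
In $I_\emptyset$ the relation $R$ is $\{x,x^*\} \times \{y,y^*\}$. The sum
(\ref{eqsum}) equals $2-2-1+1=0$ for $Q$ and $4-2-2+1=1$ for $Q'$, so the
queries are not oid-equivalent. Yet on every instance they attach equally many
oids to each value of $x$. This is why $O_A$ collects the oids of all copies
of $\bar x'$ together.
\end{example}

The two propositions combine to give the following.

\begin{theorem} \label{thmcover}
Two sifo CQs with the same head predicate are oid-equivalent if and only if
there are covers between them in both directions.
\end{theorem}

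\subsection{Normal form and multiplicities}

The characterization in \cite{bntv} is stated for pairs in \emph{normal form},
meaning that $\bar x=\bar x'$, that $\bar z=\bar z'$, and that $\bar z$ has no
repetitions. The reduction to this case, which occupies Lemmas~4.9--4.12
there, is now a consequence.

\begin{corollary} \label{cornormal}
Oid-equivalence is unaffected by renaming the variables of a query, and by
reordering its function arguments or removing repetitions among them. Every
oid-equivalent pair can be brought into normal form by these operations.
\end{corollary}
\begin{proof}
The operations do not affect the existence of covers. Let $h$ and $h'$ be
covers in the two directions. They restrict to mutually inverse bijections
between $X$ and $X'$, and they send creation variables to creation variables.
Hence $h(X \cap Z)=X' \cap Z'$. As $h$ maps $Z$ bijectively onto $Z'$, it is
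then a bijection from $X \cup Z$ to $X' \cup Z'$. Rename $X' \cup Z'$ by its
inverse, give the other variables of $Q'$ fresh names, and list $Z$ in the
same order, without repetitions, in both heads.
\end{proof}

For a pair in normal form, the \emph{multiset-variable query}, or MV query,
$\tilde Q$ returns on $I$ the multiset in which each tuple $\bar c$ has
multiplicity
$$
m_Q(\bar c,I) = \bigl|\{\,\alpha|_{Z-X} \mid \alpha : B \to I \text{ and }
\alpha(\bar x)=\bar c\,\}\bigr|.
$$
The MV queries $\tilde Q$ and $\tilde Q'$ are \emph{equivalent} if
$m_Q=m_{Q'}$. For a permutation $\pi$ of $Z-X$, extended by the identity on
$X$, we also consider the \emph{flattenings}, which are the ordinary CQs
$$
\fltg Q^\pi = \fltg T(\bar x,\pi(\bar z)) \gets B, \qquad
\fltg Q' = \fltg T(\bar x,\bar z) \gets B'.
$$

\begin{theorem}[{\cite[Theorem~4.19]{bntv}}] \label{thmoid}
For sifo CQs $Q$ and $Q'$ in normal form, these statements are equivalent:
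\begin{enumerate}
\item $Q$ and $Q'$ are oid-equivalent;
\item $\tilde Q$ and $\tilde Q'$ are equivalent;
\item $\fltg Q^\pi$ and $\fltg Q'$ are equivalent for some permutation $\pi$
of $Z-X$.
\end{enumerate}
\end{theorem}
\begin{proof}
$1 \Rightarrow 2$. Once $\alpha(\bar x)$ is fixed, $\alpha|_{Z-X}$ and
$\alpha(\bar z)$ determine each other. So $m_Q(\bar c,I)$ is the number of
oids of $Q(I)$ whose group contains $\bar c$, and likewise for $Q'$.

$2 \Rightarrow 3$. Replace the function term in both heads by
$g(\bar x,\bar z)$. All groups are then singletons, and the number of oids
with group $\{\bar c\}$ is $m_Q(\bar c,I)=m_{Q'}(\bar c,I)$ for either query.
The modified queries are thus oid-equivalent. Proposition~\ref{propnec} gives
$h : B \to B'$ with $h(\bar x)=\bar x$ and $h(X \cup Z) \supseteq X \cup Z$.
Such an $h$ permutes $Z-X$; let $\pi$ be the inverse permutation. For every
$\beta : B' \to I$, the matching $\beta h$ sends $(\bar x,\pi(\bar z))$ to
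$(\beta(\bar x),\beta(\bar z))$. Hence
$\fltg Q'(I) \subseteq \fltg Q^\pi(I)$. Both sets have
$\sum_{\bar c} m_Q(\bar c,I)$ elements, so they are equal.

$3 \Rightarrow 1$. The map $f(\alpha(\bar z)) \mapsto f'(\alpha\pi(\bar z))$
permutes argument positions in a fixed way, so it is well defined and
injective. It turns $Q(I)$ into $Q'(I)$ because
$\fltg Q^\pi(I)=\fltg Q'(I)$.
\end{proof}

\subsection{Computational complexity}

For the lower bounds here and in Corollary~\ref{corentail}, we use that
equivalence and containment of CQs are NP-hard \cite{cm}. No other external
result is used in this paper.

\begin{corollary}[\cite{bntv}]
Oid-equivalence of sifo CQs is NP-complete.
\end{corollary}
\begin{proof}
Two covers form a certificate. When $f$ and $f'$ are nullary, the problem is
equivalence of the CQs obtained by deleting the function terms.
\end{proof}

\section{Logical entailment of sifo CQs as schema mappings} \label{seclog}

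\subsection{Logical entailment and groups}

Let $I$ be an instance and $J$ a finite set of $T$-facts over the constants.
We write $(I,J) \models Q$ if $f$ can be interpreted as a function on
constants in such a way that $T(\alpha(\bar x),f(\alpha(\bar z))) \in J$ for
all $\alpha : B \to I$.\footnote{In \cite{bntv} the function is taken on the
universe of constants occurring in $I$ or $J$. With the usual convention that
universes are nonempty, this is the same notion, since all arguments and
values that matter lie in that universe.} The query $Q$ \emph{logically
entails} $Q'$ if $(I,J) \models Q$ implies $(I,J) \models Q'$ for all $I$ and
$J$.

The next lemma is the standard chase argument \cite{sotgd}, phrased in terms
of groups.

\begin{lemma} \label{lemgroups}
$Q$ logically entails $Q'$ if and only if, for every $I$, each group of
$Q'(I)$ is contained in a group of $Q(I)$.
\end{lemma}
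\begin{proof}
The values of $f$ at different arguments can be chosen independently. So
$(I,J) \models Q$ says that every group $G$ of $Q(I)$ has a constant $d$ with
$T(\bar c,d) \in J$ for all $\bar c \in G$. This property passes to subsets of
$G$, which proves the if-direction. For the other direction, obtain $J$ from
$Q(I)$ by regarding the oids as distinct constants. Then $(I,J) \models Q$,
hence $(I,J) \models Q'$, and this is the required containment.
\end{proof}

\subsection{Join dependencies and separators}

We abbreviate unions of sets of variables by juxtaposition. For
$V \subseteq \var B$, the \emph{tableau query} $(B,V)$ returns on $I$ the
restrictions to $V$ of the matchings $B \to I$. It \emph{implies the join
dependency} $V_1 \Join V_2$, where $V=V_1V_2$, if its result is always the
natural join of its projections on $V_1$ and $V_2$.

We only need the case $V_1=XY$ and $V_2=YZ$ with $X \cap Z \subseteq Y$. Here
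$V_1 \cap V_2=Y$, so the definition reads:
\begin{itemize}
\item[$(*)$]
For every $I$ and all matchings $\alpha_1,\alpha_2 : B \to I$ that agree on
$Y$, some matching $\gamma : B \to I$ agrees with $\alpha_1$ on $XY$ and with
$\alpha_2$ on $YZ$.
\end{itemize}

Call two variables \emph{adjacent} if they occur together in an atom of $B$. A
set $Y$ \emph{separates $X$ from $Z$ in $B$} if every path from $X$ to $Z$
contains a variable of $Y$. Endpoints count, and paths of length zero are
included.

\subsection{Characterization of logical entailment}

For a homomorphism $h : B \to B'$, put $Y_h=h^{-1}(Z')$. The equivalence of
statements 1 and 3 below is Theorem~5.10 of \cite{bntv}.

\begin{theorem} \label{thmentail}
For sifo CQs $Q$ and $Q'$ with the same head predicate, these statements are
equivalent:
\begin{enumerate}
\item $Q$ logically entails $Q'$;
\item there is a homomorphism $h : B \to B'$ such that $h(\bar x)=\bar x'$ and
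$Y_h$ separates $X$ from $Z$ in $B$;
\item there is a homomorphism $h : B \to B'$ such that $h(\bar x)=\bar x'$,
$h(X \cap Z) \subseteq Z'$, and $(B,XY_hZ)$ implies $XY_h \Join Y_hZ$.
\end{enumerate}
\end{theorem}

\paragraph{Proof of sufficiency ($3 \Rightarrow 1$).}
Take an oid $f'(\beta_0(\bar z'))$ of $Q'(I)$. Each member of its group is
$\beta(\bar x')$ for a matching $\beta$ that agrees with $\beta_0$ on $Z'$.
Then $\beta h$ and $\beta_0h$ agree on $Y_h$. By $(*)$, some
$\gamma : B \to I$ has $\gamma(\bar x)=\beta(\bar x')$ and
$\gamma(\bar z)=\beta_0h(\bar z)$. So the whole group lies in the group of
$f(\beta_0h(\bar z))$, and Lemma~\ref{lemgroups} applies.

\paragraph{Proof of necessity ($1 \Rightarrow 2 \Rightarrow 3$).}
Assume statement 1, and let $n$ be the arity of $f$. As in \cite{bntv}, let
$I$ be the union of $n+1$ copies of $B'$ that share the variables of $Z'$ and
no others. Give the unshared elements of copy $l$ the color $l$, and let
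$\bar x'_l$ be its copy of $\bar x'$. Let $p$ map all copies back to $B'$.

Every $\bar x'_l$ lies in the group of $f'(\bar z')$ in $Q'(I)$. By
Lemma~\ref{lemgroups}, they all lie in the group of one oid $f(\bar w)$ of
$Q(I)$. The $n$ entries of $\bar w$ miss some color $l$. Choose
$\alpha : B \to I$ with $\alpha(\bar x)=\bar x'_l$ and
$\alpha(\bar z)=\bar w$, and put $h=p\alpha$. Then $h(\bar x)=\bar x'$, and
$Y_h$ consists of the variables whose $\alpha$-value has no color. No fact of
$I$ contains two colors. So along a path that starts in $X$ and avoids $Y_h$,
all $\alpha$-values have color $l$, and the path cannot end in $Z$. This
proves statement~2.

Now let $h$ be as in statement 2. Paths of length zero give
$X \cap Z \subseteq Y_h$, that is, $h(X \cap Z) \subseteq Z'$. To verify $(*)$
for $Y=Y_h$, let $U$ be the set of variables reachable from $X$ by paths that
avoid $Y_h$. Define $\gamma$ as $\alpha_1$ on $U$ and as $\alpha_2$ elsewhere.
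Then $\gamma$ agrees with $\alpha_1$ on $UY_h$, which contains $XY_h$. It
agrees with $\alpha_2$ on $\var B-U$, which contains $Y_hZ$ by separation.
Every atom of $B$ has all its variables in $UY_h$ or all in $\var B-U$, so
$\gamma$ is a matching. \qed

\begin{example}
Take the two team queries from the Introduction, with terms $f(d,s)$ and
$g(d)$. The only homomorphism between their bodies is the identity. The set
$\{d,s\}$ separates $\{e\}$ from $\{d\}$, so the $g$-query entails the
$f$-query. The converse fails because the path $e,s$ avoids $\{d\}$.
\end{example}

\begin{remark}
A homomorphism that satisfies statement 3 need not itself satisfy statement~2.
Take the heads $T(x,f(z))$ and $T(x,f'(y))$, both with the body
$\{E(x,y),E(z,y),E(x,u),E(z,u)\}$. The identity satisfies statement 3, but the
path $x,u,z$ avoids $\{y\}$. Sending $u$ to $y$ gives a homomorphism that
satisfies both.
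\end{remark}

\begin{corollary}[\cite{bntv}] \label{corentail}
Logical entailment of sifo CQs is NP-complete.
\end{corollary}
\begin{proof}
Guess the homomorphism of statement 2 and check separation by graph search.
When $f$ and $f'$ are nullary, Lemma~\ref{lemgroups} shows that the problem is
containment of CQs.
\end{proof}

\subsection{Oid-equivalence implies entailment}

In \cite[Theorem~5.12]{bntv} the following is derived from the two main
theorems. In terms of groups, neither is needed.

\begin{corollary}
Oid-equivalent sifo CQs logically entail each other.
\end{corollary}
\begin{proof}
They have the same groups on every instance. Apply Lemma~\ref{lemgroups}.
\end{proof}

\section{Discussion} \label{secdiscuss}

Theorem~\ref{thmoid}, the join dependency criterion and all the corollaries
are results of Bonifati et al.\ \cite{bntv}. Theorem~\ref{thmcover} is a
reformulation of their first theorem combined with their normal form. What we
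add is the shorter route to these results, and the separation criterion. We
close by relating the arguments to their nearest predecessors.

\paragraph{Queries with multiplicities}
Cohen's proof \cite{cohen}, as presented in \cite{cohen26}, replaces the $i$th
multiset variable of a query by $N_i$ copies. It shows that the multiplicity
of the head tuple is a polynomial in the $N_i$, that equivalent queries have
the same polynomial, and that an occurrence of the monomial $\prod_i N_i$
yields the desired homomorphism. In \cite{cohen26} she deduces, by the
Combinatorial Nullstellensatz, that values $N_i \in \{1,2\}$ suffice to tell
inequivalent queries apart.

This is the work closest to Proposition~\ref{propnec}. When no creation
variable is distinguished and no atom repeats a variable, our instances $I_A$
are her databases with $N_i \in \{1,2\}$, and (\ref{eqsum}) is a mixed finite
difference of her polynomial. Our observation is that this difference directly
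counts the oids that witness a cover, so the polynomial need not be
constructed or analyzed. Moreover, the same count handles distinguished
creation variables, which multiplicities alone cannot detect
(Example~\ref{excount}). This is what makes the normal-form lemmas
unnecessary.

\paragraph{Counting equivalence}
Chen and Mengel \cite[Theorem~5.4]{chenmengel} proved that two CQs always have
equally many answers exactly when there are homomorphisms in both directions
that map the free variables onto the free variables. In our terms this is
essentially Theorem~\ref{thmcover} with $\bar x$ empty, and covers extend
their notion of renaming equivalence. They too count surjections by
inclusion--exclusion, in the tradition of Lov\'asz \cite{lovasz}. To obtain
the terms of their sum, they clone elements a varying number of times and
interpolate. In our proof the surjection is onto the twins, which can be
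deleted without harming any other oid. Each term of the sum is then read off
a single query result, and the interpolation step disappears.

\paragraph{Nested dependencies and separators}
The instance with $n+1$ colors and the choice of a missing color are taken
from \cite{bntv}, where their resemblance to the implication test of Kolaitis,
Pichler, Sallinger and Savenkov for nested dependencies \cite{kpss} is also
noted. That separators give rise to binary join dependencies is classical
\cite{fmu}. Our step is to notice that the colors exhibit a separator. This
replaces the part of the original proof that writes the join as a CQ, defines
a homomorphism into it, and checks that homomorphism by cases.

\paragraph{Several function terms}
Both proofs rely on each result fact containing exactly one oid, so that a
result is described by its groups. With several function terms in the head, a
result also records how oids are related to each other. We make no claim about
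that case.

\begin{thebibliography}{99}

\bibitem{ak}
S.~Abiteboul and P.~C. Kanellakis.
Object identity as a query language primitive.
\emph{Journal of the ACM} 45(5), 1998.

\bibitem{bntv}
A.~Bonifati, W.~Nutt, R.~Torlone, and J.~Van den Bussche.
Mapping-equivalence and oid-equivalence of single-function object-creating
conjunctive queries.
arXiv:1503.01707, 2015.

\bibitem{cm}
A.~K. Chandra and P.~M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{Proceedings of STOC}, 1977.

\bibitem{chenmengel}
H.~Chen and S.~Mengel.
Counting answers to existential positive queries: a complexity classification.
In \emph{Proceedings of PODS}, 2016. arXiv:1601.03240.

\bibitem{cohen}
S.~Cohen.
Equivalence of queries that are sensitive to multiplicities.
\emph{The VLDB Journal} 18(3):765--785, 2009.

\bibitem{cohen26}
S.~Cohen.
Few rows tell them apart: equivalence of queries mixing set and bag semantics.
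arXiv:2609.09978, 2026.

\bibitem{sotgd}
R.~Fagin, P.~G. Kolaitis, L.~Popa, and W.-C. Tan.
Composing schema mappings: second-order dependencies to the rescue.
\emph{ACM Transactions on Database Systems} 30(4), 2005.

\bibitem{fmu}
R.~Fagin, A.~O. Mendelzon, and J.~D. Ullman.
A simplified universal relation assumption and its properties.
\emph{ACM Transactions on Database Systems} 7(3), 1982.

\bibitem{hy}
R.~Hull and M.~Yoshikawa.
On the equivalence of database restructurings involving object identifiers.
In \emph{Proceedings of PODS}, 1991.

\bibitem{kpss}
P.~G. Kolaitis, R.~Pichler, E.~Sallinger, and V.~Savenkov.
Nested dependencies: structure and reasoning.
In \emph{Proceedings of PODS}, 2014.

\bibitem{lovasz}
L.~Lov\'asz.
Operations with structures.
\emph{Acta Mathematica Academiae Scientiarum Hungaricae} 18, 1967.

\end{thebibliography}

\end{document}
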